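\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Min}{\textsc{Min}}
\newcommand{\Max}{\textsc{Max}}
\newcommand{\Cert}{\textsc{Certainty}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\ux}{\underline{x}}
\newcommand{\uy}{\underline{y}}
\newcommand{\uz}{\underline{z}}

\begin{document}

\title{Dichotomies on the Complexity of Range Consistent Query Answering for Counts and Nonnegative Sums without Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}
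\maketitle

\begin{abstract}
An inconsistent database has many repairs, and an aggregate query may take a different value on each of them. Its range consistent answer consists of the smallest and the largest of these values. We classify the data complexity of both ends of the range for all conjunctive queries without self-joins, when the aggregate is COUNT, COUNT DISTINCT, or a SUM or SUM DISTINCT of nonnegative numbers. Under primary keys, computing the smallest value is either in PTIME or NP-hard, and for COUNT and SUM the dividing line is the same as for Boolean certain answers. Under arbitrary functional dependencies, computing the largest value is NP-hard if the query contains one of three patterns, and is otherwise in PTIME, by nested minimum-cost flows. Both criteria are decidable. The first result extends, and uses, the dichotomy of Koutris and Wijsen for Boolean queries. The second extends the dichotomy of Livshits, Kimelfeld and Roy for largest repairs from a single relation to joins and projections.
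\end{abstract}

\section{Introduction}
\label{sec:intro}

A database assembled from several sources often violates its integrity constraints. In {\em consistent query answering}~\cite{ABC99}, such a database stands for the set of its {\em repairs}, the maximal subsets that satisfy the constraints. For a Boolean query $Q$, the problem $\Cert(Q)$ is to decide whether $Q$ holds in all repairs.

Many queries return a count or a total, and there is seldom one number on which all repairs agree. Arenas et al.~\cite{ABC03} therefore proposed to return the {\em range}: the smallest and the largest value over all repairs. In this paper we ask for which queries the range can be computed efficiently.

Let $Q$ be a conjunctive query with a set $Z$ of head variables. Its {\em value} on a repair is the number of its answers or, if a {\em summed variable} $s\in Z$ is specified, the sum of the $s$-components of its answers. The values of $s$ are nonnegative rationals written in binary. The problems $\Min(Q)$ and $\Max(Q)$ take a database and ask for the smallest and the largest value on a repair. When $Z$ contains all variables we obtain the SQL aggregates COUNT(*) and SUM. When $Z$ is a single variable we obtain COUNT DISTINCT and SUM DISTINCT. When $Z$ is empty, $\Min(Q)$ is $\Cert(Q)$.

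The two ends behave independently. For the following counting queries, in which keys are underlined, our results give:
\[
\begin{array}{l|l|l}
 & \Min & \Max\\ \hline
Q_1(x,y) = R(\ux,y),S(\uy,x) & \text{PTIME} & \text{PTIME}\\
Q_2(x,y,z) = R(\ux,y),S(\uy,z),T(\uz,x) & \text{PTIME} & \text{NP-hard}\\
Q_3(z) = R(\ux,y),S(\uy,z) & \text{NP-hard} & \text{PTIME}\\
Q_4(x,y,z) = R(\ux,y),S(\uz,y) & \text{NP-hard} & \text{NP-hard}
\end{array}
\]

For Boolean queries without self-joins the picture is complete. Koutris and Suciu~\cite{KS} proved a dichotomy for $\Cert(Q)$ when every key is a single attribute or all attributes, and Koutris and Wijsen~\cite{KW} proved it for all primary keys. For aggregates over joins, Amezian El Khalfioui and Wijsen~\cite{AW24,AW26} determined when the ends of the range can be expressed in first-order logic with aggregation. Their criteria already exclude $Q_1$. The computational complexity of the range is stated as an open problem in~\cite{DK}, and that of its lower end in~\cite{AW24}.

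Our main result is the following.

\begin{theorem}
\label{th:main}
Let $Q$ be a conjunctive query without self-joins, with any set of head variables, and with or without a summed variable over the nonnegative rationals.
\begin{enumerate}
\item Under primary keys, $\Min(Q)$ is in PTIME or NP-hard.
\item Under arbitrary functional dependencies, $\Max(Q)$ is in PTIME or NP-hard.
\end{enumerate}
In both cases the alternatives are separated by a decidable condition on the query and the constraints.
\end{theorem}

Throughout, the query is fixed, and hardness refers to polynomial-time Turing reductions. The condition for the minimum has a simple consequence.

\begin{corollary}
\label{cor:main}
For COUNT(*) and nonnegative SUM queries without self-joins, under primary keys, $\Min(Q)$ is in PTIME if the attack graph of $Q$ has no strong cycle, and is NP-hard otherwise. This is the condition that governs $\Cert$ for the body of $Q$.
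\end{corollary}

Our starting point is an intermediate result of Koutris and Suciu. They call a repair {\em frugal} if its set of answers to the full query is minimal under inclusion. For strongly connected queries over binary relations, they show that these answer sets arise by choosing one element from each of a list of independent {\em or-sets}. They need this only to decide certainty, but it also yields the smallest sum: take the lightest element of each or-set. We prove such a representation for composite keys, and we prove a counterpart for the largest answer sets, in which or-sets are replaced by disjoint paths in a network. We then show that every query on the tractable side can be taken apart, one piece at a time, into pieces of these kinds.

The condition for the maximum has no Boolean analogue. It forbids three patterns of connected sets of variables, and it can depend on which variable is summed.

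\begin{example}
\label{ex:K}
Consider the query
\[
K(x,y,z,u)=R_1(\ux,y),R_2(\uy,x),S_1(\uy,z),S_2(\uz,y),T(\underline{z,u}).
\]
The triples $(x,y,z)$ that occur in the answers on one repair form vertex-disjoint paths in a graph with three layers. The largest COUNT(*), SUM($y$), SUM($z$) and SUM($u$) can all be found by a minimum-cost flow. For SUM($x$), the profit of a path is its first vertex times the number of $T$-facts at its last vertex, and the problem is NP-hard.
\end{example}

Section~\ref{sec:prelim} introduces the basic notions, and Section~\ref{sec:dichotomy} states the two conditions. Section~\ref{sec:equivalent} solves the special case in which all keys are equivalent. Section~\ref{sec:ptime} gives the recursive algorithms, and Section~\ref{sec:hard} gives the reductions.

\section{Preliminaries}
\label{sec:prelim}

Each relation comes with a set of functional dependencies (FDs). We speak of {\em primary keys} when each relation has exactly one FD, from its key to all its attributes. The facts of a relation that share a key value then form a {\em key-group}. A {\em repair} of an instance $I$ is a maximal subset of $I$ that satisfies all FDs. Under primary keys, a repair picks one fact from each key-group.

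A query $Q$ is a set of atoms with distinct relation names, together with a subset $Z$ of its set of variables $V$. An {\em embedding} in an instance is a tuple $t$ over $V$ that maps every atom to a fact of the instance. The projections $t[Z]$ of the embeddings form the set of {\em answers}. The value of an empty set of answers is $0$.

We assume that no atom contains a constant or repeats a variable; Appendix~\ref{sec:simplify} shows that this loses no generality. Keys, left-hand sides and atoms may then have no variables. Every FD can now be read as an FD $F: X_F\to Y_F$ between sets of variables of one atom. We write $\Sigma$ for the list of these FDs, with repetitions, and $\cl(X)$ for the closure of $X$ under $\Sigma$. Under primary keys we identify an atom with its FD, so $X_F$ is its key and $Y_F$ is the set of all its variables.

\subsection{Weights and Consistent Relations}

Our algorithms work with a slightly larger class of queries. An atom whose variables lie in $Z$ may be {\em weighted}, which means that each of its facts carries a positive rational weight. The weight of an embedding, or of an answer, is the product of the weights of its facts in the weighted atoms. The value of the query is the total weight of its answers. A summed variable $s$ is modeled by a new weighted atom $W(s)$ without FDs, which contains every positive value $a$ of $s$ with weight $a$.

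For the minimum we also give each atom one of two types, following~\cite{KS}. An {\em inconsistent} atom has a primary key, which the instance may violate. A {\em consistent} atom has any set of FDs, and the instance is promised to satisfy them. All these FDs belong to $\Sigma$. Weighted atoms are consistent, and the atoms of the input query are inconsistent.

\subsection{The Query Graph}

The {\em query graph} is the undirected graph on $V$ in which two variables are adjacent if they occur in a common atom. Connected sets (always nonempty), cliques and components of a set refer to induced subgraphs of this graph. We write $N(U)$ for the set of variables outside $U$ with a neighbor in $U$. Two sets {\em touch} if some atom has a variable in each. A set {\em meets} another if they intersect, and {\em misses} it otherwise.

A set $D\subseteq V$ {\em violates} $F$ if it meets $Y_F$ and misses $X_F$. It is {\em safe} if it violates no FD. The set $\Delta(t,t')$ of variables on which two tuples differ is safe exactly when the two tuples satisfy $\Sigma$. We use the following facts without further mention.
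\begin{itemize}
\item $D$ is safe iff $V\setminus D$ is closed. Hence a safe set that meets $\cl(X)$ meets $X$.
\item If a union of sets violates $F$, then one of the sets does.
\item $D$ violates $F$ iff some component of $D$ does, because $X_F\cup Y_F$ is a clique.
\end{itemize}

\subsection{Attacks}

For $F\in\Sigma$, let $F^+$ be the closure of $X_F$ under the other members of $\Sigma$. The {\em region} $A_F$ is the component of $V\setminus F^+$ that meets $Y_F$, or $\emptyset$ if $Y_F\subseteq F^+$.

\begin{lemma}
\label{lem:region}
Let $F\in\Sigma$.
\begin{enumerate}
\item If $A_F\ne\emptyset$, then $A_F$ violates $F$ and no other FD. Every connected set that violates $F$ and no other FD is contained in $A_F$.
\item $N(A_F)\subseteq F^+\subseteq \cl(X_F)\subseteq F^+\cup A_F$.
\item If $X$ misses $A_F$ and its closure under a sublist of $\Sigma$ meets $A_F$, then this closure contains $X_F$.
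\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set $V\setminus F^+$ violates no FD other than $F$, so neither do its components. A nonempty $A_F$ meets $Y_F$ and misses $X_F$. If $D$ violates only $F$, then $V\setminus D$ contains $X_F$ and is closed under the other FDs. So $D$ misses $F^+$ and meets $Y_F$, and if it is connected it lies in $A_F$.

(2) The first two inclusions are immediate. The components of $V\setminus F^+$ other than $A_F$ are safe, so $F^+\cup A_F$ is closed.

(3) Compute the closure one FD at a time. The first FD that adds a variable of $A_F$ is violated by $A_F$, so it is $F$.
\end{proof}

We say that $F$ {\em attacks} $G$ if $A_F$ meets $X_G$. By Lemma~\ref{lem:region}(1), for $G\neq F$ this holds iff $A_F$ contains some variable of $G$. Under primary keys it is therefore the attack relation of~\cite{Wijsen10,KW}. A {\em strong cycle} is a pair of inconsistent atoms $F,G$ that attack each other and have $\cl(X_F)\ne\cl(X_G)$. Longer strong cycles are also considered in~\cite{KW}, where it is shown that they exist only if such a pair does. We use the following result.

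\begin{theorem}[Koutris and Wijsen {\cite[Theorem 2 and Lemma 4]{KW}}]
\label{th:KW}
For a Boolean conjunctive query $Q$ without self-joins, under primary keys, $\Cert(Q)$ is coNP-complete if $Q$ has a strong cycle, and is in PTIME otherwise.
\end{theorem}

An empty key is written in the format of~\cite{KW} by placing a constant in the key position.

\subsection{Open Sets and Packings}

\begin{definition}[Open Set]
A set $D\subseteq V$ is {\em open} if it is safe and each of its components meets $Z$.
\end{definition}

Unions of open sets are open, and a set is open iff all its components are. In particular, if two connected sets have an open union and one of them is not open, then they touch.

A {\em selection} is a set of embeddings that satisfies $\Sigma$ and has pairwise distinct projections on $Z$. A {\em packing} is a set of embeddings such that $\Delta(t,t')$ is open for any two members $t,t'$. The weight of a set of embeddings is the sum of the weights of its members.

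\begin{lemma}
\label{lem:packing}
On every instance, the largest value on a repair, the largest weight of a selection, and the largest weight of a packing are equal.
\end{lemma}

\begin{proof}
Every packing is a selection. The facts used by a selection satisfy the FDs, so they extend to a repair, whose value is at least the weight of the selection.

Now take a repair $r$. Order the variables and the constants, and choose for each answer its lexicographically least embedding in $r$. We claim that the result is a packing. For two chosen embeddings $t,t'$, the set $\Delta(t,t')$ is safe. Suppose that one of its components $D$ misses $Z$. Since $t$ and $t'$ agree on $N(D)$, exchanging their values on $D$ gives two embeddings in $r$ with the same answers as before. One of them has become lexicographically smaller, a contradiction.
\end{proof}

Thus the maximum depends on $\Sigma$ and $Z$ only through the family of open sets.

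\section{The Dichotomy Theorems}
\label{sec:dichotomy}

We begin with the minimum, where projection adds one source of hardness to the Boolean one.

\begin{definition}[Exposed Atom]
An inconsistent atom $F$ is {\em exposed} if $A_F$ meets $Z$ and $X_F\not\subseteq\cl(Z)$.
\end{definition}

\begin{theorem}[Dichotomy for the Minimum]
\label{th:min}
Let $Q$ be as in Theorem~\ref{th:main}, under primary keys. If $Q$ has no strong cycle and no exposed atom, then $\Min(Q)$ is in PTIME. Otherwise it is NP-hard.
\end{theorem}

When $Z=V$ no atom is exposed, which gives Corollary~\ref{cor:main}.

For the maximum, call a set of variables {\em heavy} if it contains a variable of a weighted atom or has a nonempty open subset. For an input query, the first alternative means that the set contains the summed variable.

\begin{definition}[Patterns]
All sets named below are connected. They need not be disjoint.
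\begin{enumerate}
\item A {\em coloring pattern} is a triple $(A,B,O)$ such that $O$, $O\cup B$ and $A\cup B$ are open, while $B$ and $A\cup O$ are not.
\item A {\em triangle pattern} consists of three sets $A_1,A_2,A_3$ that are not open, and whose pairwise unions are open.
\item A {\em product pattern} consists of heavy sets $D_1,D_2$ and sets $Y_1\supseteq D_1$, $Y_2\supseteq D_2$ such that $Y_1\cup D_2$ and $D_1\cup Y_2$ are open, while $D_1$, $D_2$, $D_1\cup D_2$, $Y_1$ and $Y_2$ are not.
\end{enumerate}
The unions that appear in these conditions are not required to be connected.
\end{definition}

\begin{theorem}[Dichotomy for the Maximum]
\label{th:max}
Let $Q$ be as in Theorem~\ref{th:main}, under arbitrary FDs. If $Q$ has none of the three patterns, then $\Max(Q)$ is in PTIME. Otherwise it is NP-hard.
\end{theorem}

Both conditions can be checked by inspecting finitely many sets of variables, so the two theorems imply Theorem~\ref{th:main}.

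\begin{example}
For $Q_1$, $Q_2$ and $Q_3$ from the introduction, the only open sets are $\emptyset$ and $V$. For a counting query this rules out the coloring and product patterns. If the query graph is a path, every proper connected subset misses one of its two ends, so there is no triangle pattern either. This covers $Q_1$ and $Q_3$. The query $Q_2$ has the triangle pattern $\{x,y\},\{y,z\},\{x,z\}$, and $Q_4$ has the coloring pattern $(\{x,y\},\{y,z\},\{x\})$.

As for the minimum, all keys of $Q_1$ have the same closure, and so do all keys of $Q_2$. In $Q_3$ the atom $S$ is exposed. In $Q_4$ the two atoms form a strong cycle.
\end{example}

\begin{example}
The query $K$ of Example~\ref{ex:K} has the open sets $\emptyset$, $\{u\}$, $\{x,y,z\}$ and $V$. It has no coloring pattern: if $O\supseteq\{x,y,z\}$ then $A\cup O$ is open, and if $O=\{u\}$ and $O\cup B$ is open then so is $B$. Every connected set that is not open misses $x$ or $z$, which rules out a triangle pattern. It also forces one of $D_1,D_2$ in a product pattern to be $\{x\}$. This set is heavy only when $x$ is summed, and then $D_1=\{x\}$, $Y_1=\{x,y\}$, $D_2=\{z,u\}$, $Y_2=\{y,z,u\}$ is a product pattern.
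\end{example}

Two special cases are worth noting. First, for COUNT(*) on a single atom, $\Max(Q)$ is the size of a largest repair. Theorem~\ref{th:max} then gives the PTIME versus NP-hard dichotomy of~\cite{LK,LKR}, which our proof does not use.

Second, consider COUNT(*) for the strongly connected queries of~\cite{KS}. All atoms have the form $R(\ux,y)$, and the arcs $(x,y)$ form a strongly connected digraph. Here the minimum is always in PTIME. The only open sets are $\emptyset$ and $V$, so the maximum is in PTIME when the query graph is a path. Every other connected graph has three vertices whose individual removal leaves it connected. Their complements form a triangle pattern, and the maximum is NP-hard.

\section{Queries with Equivalent Keys}
\label{sec:equivalent}

This section solves the two problems to which the recursive algorithms reduce.

\subsection{Or-Sets for the Minimum}

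Suppose that $Q$ has at least one inconsistent atom, and that the keys of all inconsistent atoms have the same closure. Fix an instance $I$. The {\em support} of an embedding is the set of its facts in the inconsistent atoms. Two supports are {\em neighbors} if they meet a common key-group, and a {\em cluster} is a connected component of this relation. Distinct clusters use disjoint sets of key-groups. A cluster is {\em unavoidable} if every repair contains one of its supports.

\begin{lemma}
\label{lem:clash}
Two distinct neighboring supports contain different facts of some key-group.
\end{lemma}

\begin{proof}
Otherwise they lie in a common repair. Two embeddings with these supports then satisfy $\Sigma$ and agree on the key of an inconsistent atom. So they agree on the closure of that key, which contains the variables of all inconsistent atoms, and the supports are equal.
\end{proof}

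\begin{lemma}
\label{lem:move}
For every support $\sigma^*$ there is a repair that contains no support of its cluster, except possibly $\sigma^*$.
\end{lemma}

\begin{proof}
Let $M(r)$ be the set of supports of the cluster that are contained in the repair $r$. We first show that a support can be moved: if $\sigma\in M(r)$ and $\sigma'$ is a neighbor of $\sigma$, then some repair $r'$ has
\[
M(r')\subseteq (M(r)\setminus\{\sigma\})\cup\{\sigma'\}.
\]
We use induction on $|\sigma'\setminus r|$. If $\sigma'=\sigma$, take $r'=r$. Otherwise, by Lemma~\ref{lem:clash}, there are distinct facts $f\in\sigma$ and $f'\in\sigma'$ in one key-group. Let $r_1$ be obtained from $r$ by replacing $f$ with $f'$. Then $\sigma\notin M(r_1)$. Every support in $M(r_1)\setminus M(r)$ contains $f'$, so by Lemma~\ref{lem:clash} there is at most one. If there is none, take $r'=r_1$. If there is one, it is a neighbor of $\sigma'$. Since $|\sigma'\setminus r_1|<|\sigma'\setminus r|$, the induction hypothesis applies to it and to $r_1$, and gives $r'$.

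Now start from any repair. While $M(r)$ has a member other than $\sigma^*$, move that member to a neighbor closer to $\sigma^*$. The sum of the distances from the members of $M(r)$ to $\sigma^*$ decreases at each step, so the process ends.
\end{proof}

The unavoidable clusters now play the role of the or-sets of~\cite{KS}.

\begin{proposition}
\label{prop:orsets}
Suppose that the keys of the inconsistent atoms of $Q$ all have the same closure.
\begin{enumerate}
\item For every choice of one support from each unavoidable cluster, some repair contains exactly these supports. Every repair contains such a choice.
\item The unavoidable clusters can be computed in polynomial time.
\item If $Z=V$ or $Z=\emptyset$, then $\Min(Q)$ is in PTIME.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Apply Lemma~\ref{lem:move} to each unavoidable cluster, and avoid each of the others. These choices concern disjoint key-groups. The second statement holds by definition.

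(2) Fix a cluster. Form a Boolean query $Q'$, with primary keys, from the following atoms:
\begin{itemize}
\item the inconsistent atoms of $Q$, with their relations;
\item one atom with variables and key $V$, which lists the embeddings whose support is in the cluster;
\item for every FD $X\to Y$ of a consistent atom, two atoms with variables $X\cup Y$ and key $X$, each holding the projection of the relation of that consistent atom.
\end{itemize}
The new relations satisfy their keys, so the cluster is unavoidable iff every repair satisfies $Q'$. Closures in $Q'$ and in $Q$ coincide. The new atoms have empty regions and attack nothing. Hence $Q'$ has no strong cycle, and Theorem~\ref{th:KW} applies.

(3) Let $Z=V$, and give each support the total weight of the embeddings that have it. By (1), the minimum is the sum, over the unavoidable clusters, of the weight of a lightest support. For $Z=\emptyset$, every repair has an answer iff some cluster is unavoidable.
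\end{proof}

\begin{example}
Take $Q_1$, and an instance in which $S$ is the reverse of $R$. The supports are the edges of a bipartite graph, and the clusters are its components. A cluster is unavoidable exactly when it is a tree. The smallest count is therefore the number of tree components.
\end{example}

\subsection{Flows for the Maximum}

For the maximum, we express the equivalence of keys in terms of open sets.

\begin{definition}[Key System]
A {\em key system} for $Q$ is a nonempty family $\mK$ of subsets of $V$ such that:
\begin{enumerate}
\item[(K1)] a nonempty set is open iff it meets every member of $\mK$;
\item[(K2)] every nonempty open set is connected;
\item[(K3)] every member of $\mK$ is a clique, or equals $N(E)$ for a component $E$ of $V\setminus Z$.
\end{enumerate}
\end{definition}

\begin{proposition}
\label{prop:flow}
If $Q$ has a key system, no triangle pattern and no product pattern, then $\Max(Q)$ is in PTIME.
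\end{proposition}

The rest of the section proves the proposition. Keep only the inclusion-minimal members of $\mK$, call them {\em keys}, and let $m$ be their number. By (K1), a packing is a set of embeddings no two of which agree on a key. If $m=1$, we take a heaviest embedding for each value of the key. So assume $m\ge2$.

\begin{lemma}
\label{lem:full}
If $K$ is a key and $D$ is a component of $V\setminus K$, then $N(D)=K$.
\end{lemma}

\begin{proof}
Clearly $N(D)\subseteq K$. For $k\in K$, the set $(V\setminus K)\cup\{k\}$ meets every key, since no other key is contained in $K$. By (K1) and (K2) it is connected, so $k$ has a neighbor in $D$.
\end{proof}

\begin{lemma}
\label{lem:ends}
There are distinct keys $K_1$ and $K_m$ such that every connected set meeting both is open.
\end{lemma}

\begin{proof}
Let $A$ be maximal among the connected sets that are not open. It misses some key. For any key $K$ that it misses, maximality makes $A$ a component of $V\setminus K$, so $K=N(A)$. Thus $N(A)$ is the unique key missed by $A$.

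If $A'$ is another such set and $N(A')\ne N(A)$, then $A'$ meets $N(A)$. So $A\cup A'$ is connected and larger than $A$, and hence open. Since there is no triangle pattern, at most two keys have the form $N(A)$. Choose distinct keys $K_1,K_m$ that include these. A connected set that is not open lies in a maximal one, and so misses $K_1$ or $K_m$.
\end{proof}

Call the remaining keys {\em inner}. For an inner key $K$, let $L(K)$ be the union of the components of $V\setminus K$ that meet $K_1$, and let $R(K)$ be the union of those that meet $K_m$. Both are nonempty, because keys are incomparable. They are disjoint by Lemma~\ref{lem:ends}, because a nonempty set that misses $K$ is not open.

\begin{lemma}
\label{lem:order}
The inner keys can be numbered $K_2,\dots,K_{m-1}$ so that the following holds, where $L_i=L(K_i)$ and $R_i=R(K_i)$. We have $L_2\subseteq\dots\subseteq L_{m-1}$, and for $1<i<m$,
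\[
K_h\subseteq K_i\cup L_i \quad (h<i), \qquad\qquad K_h\subseteq K_i\cup R_i\quad (h>i).
\]
\end{lemma}

\begin{proof}
Let $K,K'$ be distinct inner keys. We first show that $K'\setminus K$ lies in a single component of $V\setminus K$. This is clear if $K'$ is a clique. Otherwise, by Lemma~\ref{lem:full}, it suffices to find a component of $V\setminus K'$ that misses $K$. If $K$ is a clique, it meets at most one of these components, and there are at least two. If neither key is a clique, then (K3) gives $K\subseteq Z$ and $K'=N(E)$ for a component $E$ of $V\setminus Z$, and $E$ is the required component.

Let $D$ be the component of $V\setminus K$ that contains $K'\setminus K$. Let $D^*$ be the union of $K\setminus K'$ with all other components of $V\setminus K$; there is at least one of those. By Lemma~\ref{lem:full}, $D^*$ is connected. It misses $K'$, so it cannot meet both $K_1$ and $K_m$. Hence $D=R(K)$ or $D=L(K)$.

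If $D=R(K)$, then $D^*$ contains $L(K)$ and meets $K_1$, so $D^*\subseteq L(K')$. This gives
\[
K'\subseteq K\cup R(K),\qquad K\subseteq K'\cup L(K'),\qquad L(K)\subsetneq L(K').
\]
If $D=L(K)$, then likewise $K\setminus K'\subseteq D^*\subseteq R(K')$, so the previous case holds with $K$ and $K'$ exchanged. It remains to number the inner keys by increasing $|L(K)|$. The inclusions for $h=1$ and $h=m$ hold by definition.
\end{proof}

Let $V_w$ be the set of variables that occur in weighted atoms.

\begin{lemma}
\label{lem:weights}
There is an index $j$, with $1\le j<m$, such that $V_w$ misses $L_i$ for $1<i\le j$ and misses $R_i$ for $j<i<m$.
\end{lemma}

\begin{proof}
Suppose that $V_w$ meets components $D_1\subseteq L_i$ and $D_2\subseteq R_i$ of $V\setminus K_i$. Choose $k_1\in K_i\setminus K_m$ and $k_2\in K_i\setminus K_1$, and put $Y_1=D_1\cup\{k_1\}$ and $Y_2=D_2\cup\{k_2\}$. By Lemma~\ref{lem:full}, the sets $Y_1$, $Y_2$, $Y_1\cup D_2$ and $D_1\cup Y_2$ are connected. The last two are open by Lemma~\ref{lem:ends}. Moreover, $Y_1$ misses $K_m$, $Y_2$ misses $K_1$, and $D_1\cup D_2$ misses $K_i$. This is a product pattern, a contradiction.

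So $V_w$ misses $L_i$ or $R_i$ for each inner key $K_i$. Since the sets $L_i$ increase, we can take for $j$ the largest index such that $V_w$ misses $L_j$, or $j=1$ if there is none.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Build a network with $m$ layers. The vertices of layer $i$ are the values $t[K_i]$ of the embeddings $t$, and each embedding {\em realizes} an arc from $t[K_i]$ to $t[K_{i+1}]$ for every $i<m$. An arc leaving layer $j$ has as its profit the largest weight of an embedding that realizes it. All other arcs have profit $0$. A most profitable family of vertex-disjoint paths from layer $1$ to layer $m$ can be found in polynomial time, as a minimum-cost flow with unit vertex capacities in an acyclic network.

A packing gives such a family, with profit at least its weight. For the converse, it suffices to turn every path $a_1,\dots,a_m$ into an embedding $t$ with $t[K_i]=a_i$ for all $i$, whose weight is the profit of the path. Let $t_i$ realize the arc $(a_i,a_{i+1})$, with $t_j$ of largest weight. Start from $t=t_j$.
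\begin{itemize}
\item For $i=j+1,\dots,m-1$, overwrite $t$ on $R_i$ with the values of $t_i$.
\item Then, for $i=j,j-1,\dots,2$, overwrite $t$ on $L_i$ with the values of $t_{i-1}$.
\end{itemize}
By Lemma~\ref{lem:order}, a step of the first kind leaves $K_1,\dots,K_i$ unchanged and gives $K_{i+1}$ the value $a_{i+1}$. A step of the second kind leaves $K_i,\dots,K_m$ unchanged and gives $K_{i-1}$ the value $a_{i-1}$. At each step the two embeddings agree on $K_i$, and we overwrite a union of components of $V\setminus K_i$, so the result is an embedding. By Lemma~\ref{lem:weights}, the weight never changes.
\end{proof}

\section{The PTIME Algorithms}
\label{sec:ptime}

We now prove the positive parts of Theorems~\ref{th:min} and~\ref{th:max}. Both algorithms repeatedly {\em eliminate} a connected set $U$ of variables. We write $N=N(U)$. An atom is {\em local} if it has a variable in $U$, and {\em outer} otherwise, so the local atoms have the variables $U\cup N$. For every tuple $b$ over $N$ and the active domain, we solve a problem on the local atoms and obtain a number $\mu(b)$. We then replace the local atoms by one new atom over $N$, whose facts are the tuples $b$ with $\mu(b)>0$. If the new atom is weighted, the weight of $b$ is $\mu(b)$. The resulting query $Q'$ has head $Z\setminus U$.

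The sequence of queries produced in this way does not depend on the instance, and its length is bounded in terms of $Q$. It therefore suffices that each step takes polynomial time.

\subsection{Sinks}

Both algorithms find $U$ by the same device. A {\em rule} is a pair $\alpha=(X_\alpha,A_\alpha)$ in which $A_\alpha$ is connected and $X_\alpha\subseteq N(A_\alpha)$. Every FD $F$ with a nonempty region gives a rule $(X_F,A_F)$. As before, $\alpha$ {\em attacks} $\beta$ if $A_\alpha$ meets $X_\beta$.

A family of rules is {\em nested} if $A_\beta\subseteq A_\alpha$ whenever $\alpha$ attacks $\beta$ and $\beta$ does not attack $\alpha$. A {\em class} of the family is a connected component of the relation ``attack each other''. The union of the sets $A_\alpha$ over a class is connected. A {\em sink} is a class whose members attack no rule of the family outside the class.

\begin{lemma}
\label{lem:sink}
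Every family of FDs with nonempty regions is nested. Every nonempty nested family of rules has a sink.
\end{lemma}

\begin{proof}
If $F$ attacks $G$ and $G$ does not attack $F$, then $A_F\cup A_G$ is connected, meets $X_G$ and misses $X_F$. So it violates $F$ and no other FD, and $A_G\subseteq A_F$ by Lemma~\ref{lem:region}(1).

For the second claim, choose a class $\mS$ that minimizes $\max_{\alpha\in\mS}|A_\alpha|$. Suppose that $\alpha\in\mS$ attacks a member $\beta$ of another class $\mS'$. Then $\beta$ does not attack $\alpha$, so $A_\beta\subseteq A_\alpha$. The inclusion is proper, because $A_\alpha$ meets $X_\beta$. It also shows that $\alpha$ attacks every rule that $\beta$ attacks. Repeating the argument along mutual attacks gives $A_\gamma\subsetneq A_\alpha$ for all $\gamma\in\mS'$, contrary to the choice of $\mS$.
\end{proof}

\subsection{The Recursive Algorithm for the Minimum}

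Suppose that $Q$ has no strong cycle and no exposed atom. We first replace $Z$ by $\cl(Z)$. This changes the value on no repair, and by Lemma~\ref{lem:region}(3) it creates no exposed atom. We maintain the invariant that {\em $Z$ is closed, and there is no strong cycle and no exposed atom}. Call an inconsistent atom $F$ {\em hidden} if $X_F\not\subseteq Z$.

\paragraph{Algorithm \textsc{RecursiveMin}.} If all atoms are consistent, evaluate the query. Otherwise apply the first of the following steps that is possible, and recurse.
\begin{enumerate}
\item If an inconsistent atom $F$ has $A_F=\emptyset$, delete all its key-groups with more than one fact, and declare it consistent.
\item If there are hidden atoms, let $\mS$ be a sink of the family of hidden atoms, and eliminate $U=\bigcup_{F\in\mS}A_F$.
\item If $Z\ne V$, let $\mS=\emptyset$, and eliminate a component $U$ of $V\setminus Z$.
\item Let $\mS$ be a sink of the family of all inconsistent atoms, and eliminate $U=\bigcup_{F\in\mS}A_F$.
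\end{enumerate}

Step 1 changes neither $\Sigma$ nor the query graph, so it preserves the invariant. To see that it preserves the minimum, fix a repair of the other relations. Two embeddings that use this repair and the same key-group of $F$ agree on $F^+\supseteq Y_F$. So at most one fact of each key-group is used, and in a group with several facts we can choose one that is not used.

In Steps 2 and 3 the set $U$ misses $Z$; in Step 2 this is because no atom is exposed. In Steps 2--4, the local inconsistent atoms are exactly the members of $\mS$. Indeed, in Steps 2 and 4 any other one would be attacked by a member of the sink, and in Step 2 it would then be hidden. In Step 3, all variables of inconsistent atoms lie in the closed set $Z$.

It remains to define $\mu$. Let $r$ be a repair of the local relations. In Steps 2 and 3, let $\val_b(r)$ be $1$ if $r$ contains an embedding of the local atoms that extends $b$, and $0$ otherwise. In Step 4, let $\val_b(r)$ be the total weight of these embeddings. Put
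\[
\mu(b)=\min_r \val_b(r).
\]
The new atom is consistent, and it is weighted only in Step 4. Its FDs are all FDs over $N$ that follow from the FDs of the local atoms. Its relation satisfies them, because any one repair $r$ contains an extension of every $b$ with $\mu(b)>0$.

\begin{lemma}
\label{lem:minlocal}
We have $N\subseteq F^+$ for every $F\in\mS$. The numbers $\mu(b)$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Both claims are trivial in Step 3. Otherwise, as there is no strong cycle, the keys of the members of $\mS$ have a common closure $C$. By Lemma~\ref{lem:region}(2),
\[
N\subseteq\bigcup_{G\in\mS}N(A_G)\subseteq C\subseteq F^+\cup A_F .
\]
Since $N$ misses $A_F$, the first claim follows.

For the second, add to the local atoms a consistent atom over $N$, with the FD $\emptyset\to N$ and the single fact $b$. Then $\mu(b)$ is the minimum of this query, with an empty head in Step 2 and a full head in Step 4. Let $F\in\mS$, and let $D$ be the set of variables of this query that lie outside the closure of $X_F$ under its FDs. Then $D\subseteq U$, and $D$ violates no FD of a local atom. Outer atoms have no variable in $U$, so $D$ is safe in $Q$. As $D$ misses $X_F$, it misses $C$. So the keys of the members of $\mS$ determine each other in the local query too, and Proposition~\ref{prop:orsets}(3) applies.
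\end{proof}

Different tuples $b$ may compete for the same key-groups. The next lemma shows that their minima can nevertheless be attained together.

\begin{lemma}
\label{lem:mincorrect}
The elimination preserves the minimum.
\end{lemma}

\begin{proof}
Fix a repair $r_0$ of the outer relations. Let $J$ be the set of tuples over $V\setminus U$ and the active domain that map all outer atoms into $r_0$, and let $B=\{t[N]: t\in J\}$. For a repair $r$ of the local relations, consider the value of $Q$ on $r_0\cup r$. In Step 4 it is $\sum_{t\in J}w(t)\,\val_{t[N]}(r)$, where $w(t)$ is the weight contributed by the outer atoms. In Steps 2 and 3 it is the total weight of the set $\{t[Z] : t\in J,\ \val_{t[N]}(r)=1\}$. In both cases it is a monotone function of the numbers $\val_b(r)$ with $b\in B$, and substituting $\mu(b)$ for these numbers gives the value of $Q'$ on the repair given by $r_0$. So it suffices to find one $r$ with $\val_b(r)=\mu(b)$ for all $b\in B$.

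Start from any $r$, and treat the tuples $b\in B$ one at a time. Let $r^b$ attain $\mu(b)$. Suppose that $r$ contains a local embedding $t$ that extends $b$ and uses a fact outside $r^b$. This fact belongs to some $F\in\mS$. Replace it by the fact of $r^b$ in the same key-group.

Let $t'$ be a local embedding that is gained or lost by this replacement, with $t'[N]\in B$. Extend $t$ and $t'$ to $V$ by tuples of $J$. The extensions agree on $X_F$, and on all atoms other than $F$ they use facts of the single repair $r_0\cup r$. Hence they agree on $F^+$, which contains $N$ by Lemma~\ref{lem:minlocal}. So $t'[N]=b$, and the replacement does not change $\val_{b'}(r)$ for any other $b'\in B$.

Each replacement increases $|r\cap r^b|$. When none is possible, all local embeddings in $r$ that extend $b$ lie in $r^b$, and so $\val_b(r)=\mu(b)$.
\end{proof}

\begin{lemma}
\label{lem:mininv}
The query $Q'$ satisfies the invariant.
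\end{lemma}

\begin{proof}
Let $\Sigma_U$ be the FDs of the local atoms, $\Sigma_N$ those of the new atom, and $\Gamma$ any sublist of the FDs of the outer atoms. For $X\subseteq V\setminus U$, let $C$ be the closure of $X$ under $\Gamma\cup\Sigma_N$. Adding to $C$ the $\Sigma_U$-closure of $C\cap N$ adds only variables of $U$, and the result is closed under $\Gamma\cup\Sigma_U$. Since $\Sigma_U$ implies $\Sigma_N$, it follows that $C$ is the closure of $X$ under $\Gamma\cup\Sigma_U$, minus $U$.

Thus, in passing to $Q'$, the closures of subsets of $V\setminus U$ only lose their variables in $U$. So do the sets $G^+$ of the remaining inconsistent atoms $G$. In particular $Z\setminus U$ is closed, and it suffices to show that the region of $G$ does not grow. All new edges of the query graph lie inside $N$, so it suffices to prove:
\[
\text{if $A_G$ meets $N$, then } N\subseteq A_G\cup G^+ .
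\]
If $G^+$ misses $U$, then $U\subseteq A_G$, because $U$ is connected and touches $A_G$. The claim then follows from $N(A_G)\subseteq G^+$. This case always applies in Step 3, where $G^+\subseteq Z$. Otherwise $G^+$ meets $A_F$ for some $F\in\mS$. Since $X_G$ misses $U$, Lemma~\ref{lem:region}(3) gives $X_F\subseteq G^+$. Therefore
\[
N\subseteq\cl(X_F)\subseteq\cl(X_G)\subseteq G^+\cup A_G. \qedhere
\]
\end{proof}

Every step reduces the number of variables plus the number of inconsistent atoms. This proves the positive part of Theorem~\ref{th:min}.

\subsection{The Recursive Algorithm for the Maximum}

Suppose that $Q$ has none of the three patterns. Before each elimination we {\em normalize} the query. We split the FDs so that each has a single variable on the right, and we replace $Z$ by $\cl(Z)$. Then, as long as some FD $F$ has a region that misses $Z$, we delete $F$ and recompute the regions.

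None of this changes the open sets. Splitting does not change the safe sets. A safe set meets $\cl(Z)$ iff it meets $Z$. Finally, a connected set that becomes open when $F$ is deleted would meet $Z$ and violate only $F$; by Lemma~\ref{lem:region}(1) it would lie in $A_F$, which misses $Z$. So normalization preserves the absence of patterns and, by Lemma~\ref{lem:packing}, the maximum.

In a normalized query, $Z$ is closed and every region meets $Z$. We consider the family of rules that consists of $(X_F,A_F)$ for every FD $F$, and of $(X_E,A_E)=(N(E),E)$ for every component $E$ of $V\setminus Z$. These components are safe, because $Z$ is closed. The second kind of rule expresses that one witness for each answer is enough.

\begin{lemma}
\label{lem:rules}
This family is nested. If $\alpha$ and $\beta$ are in the same class, then an open set meets $X_\alpha$ iff it meets $X_\beta$.
\end{lemma}

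\begin{proof}
For two FDs, nestedness is Lemma~\ref{lem:sink}. No component attacks another, since $N(E)\subseteq Z$. If a component $E$ attacks an FD $F$, then the right-hand side of $F$ lies in $E\cup N(E)$. As $A_F$ is connected and meets $Z$, it meets $N(E)$, so the attack is mutual. If $F$ attacks $E$ and $E$ does not attack $F$, then $A_F\cup E$ is connected and violates $F$ and no other FD, so $E\subseteq A_F$.

For the second claim, it suffices to consider a connected open set $O$ and two rules that attack each other. We first observe that, for every rule $\alpha$,
\begin{equation}
\label{eq:fix}
O\cup A_\alpha \text{ is open}\iff O \text{ meets } X_\alpha .
\end{equation}
If $O$ meets $X_\alpha$, the union is connected and safe, and meets $Z$. If $O$ misses $X_F$, the union violates $F$. If $O$ misses $N(E)$, it also misses $E$, since it is connected and meets $Z$. Then $E$ is a component of the union that misses $Z$.

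No set $A_\alpha$ is open. If $\alpha$ and $\beta$ attack each other, then $A_\alpha\cup A_\beta$ is connected and safe. It meets $Z$, because one of the two rules is an FD, so it is open. If $O$ met $X_\beta$ and missed $X_\alpha$, then by~\eqref{eq:fix} the triple $(A_\alpha,A_\beta,O)$ would be a coloring pattern.
\end{proof}

\paragraph{Algorithm \textsc{RecursiveMax}.} If $V=\emptyset$, evaluate the query. Otherwise normalize, apply the first of the following steps that is possible, and recurse.
\begin{enumerate}
\item If a variable $u\notin Z$ occurs in no FD, eliminate $U=\{u\}$.
\item If a variable $u\in Z$ occurs in no FD and has all its neighbors in $Z$, eliminate $U=\{u\}$.
\item Let $\mS$ be a sink of the family of rules, and eliminate $U=\bigcup_{\alpha\in\mS}A_\alpha$.
\end{enumerate}
If Steps 1 and 2 are not possible, then there is at least one FD, so the sink exists.

In this subsection an FD is {\em local} if it has a variable in $U$, and {\em outer} otherwise. The query $Q'$ keeps the outer FDs. Those that belonged to a local atom have their variables in $N$, and pass to the new atom.

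The {\em local query} $Q_U$ consists of the local atoms and the local FDs, with the variables of $N$ removed, and has head $Z\cap U$. Its instance $I_b$ consists of the facts of the local atoms that agree with $b$, projected on $U$, with their weights. Let $\mu(b)$ be the maximum of $Q_U$ on $I_b$. The graph of $Q_U$ is the subgraph induced by $U$, and its open sets are the open subsets of $U$. So $Q_U$ has none of the patterns.

The new atom is weighted iff $U$ is heavy. If $U$ is not heavy, a packing for $Q_U$ has at most one member, of weight $1$, so $\mu(b)\in\{0,1\}$ and no information is lost. In Step 1, $U$ is not heavy. In Steps 2 and 3 the new atom has its variables in $Z$, as the next lemma shows.

\begin{lemma}
\label{lem:maxlocal}
\begin{enumerate}
\item In Steps 2 and 3, $N\subseteq Z$.
\item If $D\subseteq V\setminus U$ meets $N$ and violates no outer FD, then $D$ meets $X_F$ for every local FD $F$.
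\item The numbers $\mu(b)$ can be computed in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
In Steps 1 and 2 there are no local FDs, and all claims are clear. Consider Step 3. If an FD $G\ne\alpha$ has a variable in $A_\alpha$, then $\alpha$ attacks $G$, since $A_\alpha$ does not violate $G$. So the local FDs are exactly the FDs in $\mS$, and their right-hand sides lie in $U$. Every variable outside $Z$ occurs in an FD, as Step 1 was not possible. Hence $\mS$ contains an FD, and $U$ meets $Z$.

(1) Let $E$ be a component of $V\setminus Z$ that touches $U$. Since $U$ is connected and meets $Z$, it meets $N(E)$. So a member of $\mS$ attacks $E$, whence $E\in\mS$ and $E\subseteq U$. Therefore $N\subseteq Z$.

(2) The set $D$ violates no local FD either, so it is safe. Let $v\in D\cap N$. The component $O$ of $D$ that contains $v$ is open, by (1). For some $\alpha\in\mS$ we have $v\in N(A_\alpha)\subseteq\cl(X_\alpha)$, so $O$ meets $X_\alpha$. By Lemma~\ref{lem:rules}, it meets $X_\beta$ for every $\beta\in\mS$.

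(3) By Proposition~\ref{prop:flow}, it suffices to show that $\mK=\{X_\alpha\cap U:\alpha\in\mS\}$ is a key system for $Q_U$. Condition (K3) holds by construction.

Let $D\subseteq U$ be safe, and let $v\in D$. If $v$ occurs in an FD $F$, then $F\in\mS$ and $D$ meets $X_F$. This is always the case when $v\notin Z$. If $v$ occurs in no FD, then $v\in N(E)$ for a component $E$ of $V\setminus Z$, as Step 2 was not possible, and $E\in\mS$ by the proof of (1). So every nonempty open subset of $U$ meets one member of $\mK$. By Lemma~\ref{lem:rules}, it meets all of them.

Conversely, let $D\subseteq U$ meet all members of $\mK$. Then $D$ is safe. It also meets $Z$, because either $U\subseteq Z$ or some member of $\mK$ is contained in $Z$. So $D$ has an open component $D_0$, and $D_0$ meets all members of $\mK$. By the previous paragraph, every component of $D$, whether it meets $Z$ or not, meets $X_F$ for some FD $F\in\mS$. Since $X_F$ is a clique that $D_0$ also meets, this component is $D_0$. So $D$ is open and connected, which proves (K1) and (K2).
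\end{proof}

\begin{lemma}
The elimination preserves the maximum.
\end{lemma}

\begin{proof}
We compare selections, using Lemma~\ref{lem:packing}. In Step 1, a selection for $Q$ projects to a selection for $Q'$ of the same weight. A selection for $Q'$ lifts to one for $Q$ by choosing any suitable value of $u$ for each member.

Consider Steps 2 and 3. Fix for each $b$ an optimal selection $T_b$ for $Q_U$ on $I_b$. Given a selection $T'$ for $Q'$, combine each $t\in T'$ with every member of $T_{t[N]}$. The resulting embeddings satisfy the outer FDs, have distinct projections on $Z$, and have the same total weight as $T'$. Two of them that agree on $N$ satisfy the local FDs, because they come from the same $T_b$. Two that differ on $N$ differ on the left-hand side of every local FD, by Lemma~\ref{lem:maxlocal}(2). So we have a selection for $Q$.

Conversely, group the members of a selection $T$ for $Q$ by their projections on $Z\setminus U$. Since $N\subseteq Z$, the members of a group share their value $b$ on $N$. They also share the weight contributed by the outer atoms. Their restrictions to $U$ are distinct and form a selection for $Q_U$ on $I_b$, of weight at most $\mu(b)$. Take one member of each group and restrict it to $V\setminus U$. This gives a selection for $Q'$ whose weight is at least that of $T$.
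\end{proof}

\begin{lemma}
The query $Q'$ has none of the three patterns.
\end{lemma}

\begin{proof}
For $D\subseteq V\setminus U$, let $\widehat D=D\cup U$ if $D$ meets $N$, and $\widehat D=D$ otherwise. This map preserves unions and inclusions. The graph of $Q'$ is obtained by deleting $U$ and making $N$ a clique. So the map sends the components of $D$ in $Q'$ to the components of $\widehat D$ in $Q$.

We claim that $D$ is open in $Q'$ iff $\widehat D$ is open in $Q$. We may assume that $D$ is connected. The two sets violate the same outer FDs. If they violate none, then $\widehat D$ violates no local FD either. This follows from Lemma~\ref{lem:maxlocal}(2) if $D$ meets $N$, and is trivial otherwise. Moreover, $D$ meets $Z$ iff $\widehat D$ does, because $U$ misses $Z$ in Step 1 and $N\subseteq Z$ in the other steps. This proves the claim.

If $D$ is heavy in $Q'$, then $\widehat D$ is heavy in $Q$. This is clear if $D$ meets a weighted outer atom, and follows from the claim if $D$ has a nonempty open subset. If $D$ meets the new atom and that atom is weighted, then $\widehat D$ contains the heavy set $U$. So the map would turn a pattern of $Q'$ into a pattern of $Q$.
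\end{proof}

Every step removes a variable. This proves the positive part of Theorem~\ref{th:max}.

\section{The NP-hard Cases}
\label{sec:hard}

In this section $Q$ is an input query, so the only weights are the values of the summed variable.

\subsection{Labelings}

A {\em labeling} consists of a fixed set of {\em coordinates} $p$, each placed on a connected set $U_p\subseteq V$. Let $T$ be the set of all {\em points} $\tau=(\tau_p)_p$ that satisfy a list of conditions. Each coordinate is restricted to a finite range, and every further condition involves two coordinates whose sets touch. A point $\tau$ defines the tuple $\bar\tau$ over $V$ with $\bar\tau[v]=(\tau_p)_{p:\,v\in U_p}$. The instance $I_T$ consists of the images of the atoms under the tuples $\bar\tau$ with $\tau\in T$.

\begin{lemma}
\label{lem:label}
The map $\tau\mapsto\bar\tau$ is a bijection from $T$ to the embeddings in $I_T$. Moreover, $\Delta(\bar\tau,\bar\tau')$ is the union of the sets $U_p$ with $\tau_p\ne\tau'_p$.
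\end{lemma}

\begin{proof}
The formula for $\Delta$, and with it injectivity, is immediate. Let $t$ be an embedding. Adjacent variables of $U_p$ occur in a common fact, so they carry the same $p$-coordinate. Since $U_p$ is connected, all its variables do, and $t=\bar\tau$ for a tuple $\tau$ with coordinates in their ranges. If $U_p$ and $U_q$ touch, then one fact carries both $\tau_p$ and $\tau_q$, so the conditions on this pair hold. Hence $\tau\in T$.
\end{proof}

If there is a summed variable $s$, we must turn its values into numbers. Each reduction assigns to every value of $s$ an {\em intended weight} $\omega$, a positive integer that is $1$ unless stated otherwise. Number the values of $s$ by integers $0\le i<|T|$, and rename the $i$-th value to $M\omega+i$, where $M=|T|^2$. The renaming is injective. A repair has at most $|T|$ answers, so dividing its value by $M$ and rounding down gives its value under the intended weights. We may therefore work with the intended weights.

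\subsection{The Minimum}

\begin{proposition}
If $Q$ has a strong cycle or an exposed atom, then $\Min(Q)$ is NP-hard.
\end{proposition}

\begin{proof}
After the constants of an instance are renamed to positive integers, the minimum is positive iff every repair satisfies the body of $Q$. So the case of a strong cycle follows from Theorem~\ref{th:KW}.

Let $F$ be exposed, and let $E$ be the component of $V\setminus\cl(Z)$ that meets $X_F$. The set $E$ is safe. We reduce from \textsc{Vertex Cover}~\cite{GJ}. Given a graph, place an edge $e$ on $E$ and a vertex $v$ on $A_F$, with the condition $v\in e$. The two sets touch, because $F$ has a variable in each.

Neither set violates an FD other than $F$, so all other relations of $I_T$ satisfy their keys. The facts of $F$ correspond to the points $(e,v)$. Since $X_F$ meets $E$ and misses $A_F$, its key-groups correspond to the edges. A repair thus chooses one endpoint of every edge. Since $Z$ meets $A_F$ and misses $E$, the answers on the repair correspond to the chosen vertices. So the minimum is the size of a smallest vertex cover.
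\end{proof}

This completes the proof of Theorem~\ref{th:min}.

\subsection{The Maximum}

We say that two points {\em conflict} if $\Delta(\bar\tau,\bar\tau')$ is not open. By Lemmas~\ref{lem:packing} and~\ref{lem:label}, the maximum on $I_T$ is the largest weight of a conflict-free set of points.

\begin{proposition}
\label{prop:color}
If $Q$ has a coloring pattern $(A,B,O)$, then $\Max(Q)$ is NP-hard.
\end{proposition}

\begin{proof}
We reduce from \textsc{3-Colorability}~\cite{GJ}. Given a graph with $n$ edges, place an edge $e$ on $O$, a vertex $v$ on $B$, and a color $c\in\{1,2,3\}$ on $A$. The only condition is $v\in e$. The sets $O$ and $B$ touch, since $O\cup B$ is open and $B$ is not.

The set $A$ is not open, since $O$ is open and $A\cup O$ is not. So two points conflict exactly when the set of coordinates on which they differ is $\{c\}$, $\{e,c\}$ or $\{v\}$. A conflict-free set therefore gives each vertex at most one color, and never gives the two ends of an edge $e$ the same color in points with that edge. Such a set with $2n$ points exists iff the graph is 3-colorable.
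\end{proof}

For the other two patterns we use a variant of the disjoint matchings problem of Frieze~\cite{Frieze}. An instance of \textsc{Disjoint Matchings} is a bipartite graph $H$ with sides $S_1,S_2$, together with vertex sets $C_1,\dots,C_n$, where $C_c$ has $n_c$ vertices on each side. The question is whether the induced subgraphs $H[C_c]$ have pairwise edge-disjoint perfect matchings.

\begin{lemma}
\textsc{Disjoint Matchings} is NP-hard.
\end{lemma}

\begin{proof}
We reduce from \textsc{3Sat} with three distinct variables in each clause. For every clause take a new copy of $K_{3,3}$, and let the three edges at one of its vertices represent the three literals of the clause. A perfect matching of this copy uses exactly one of these edges, and any of the three is possible.

Direct the edge of a positive literal from $S_1$ to $S_2$, and the edge of a negative literal from $S_2$ to $S_1$. For every variable, arrange the edges of its occurrences in a cyclic order. Join the head of each to the tail of the next by a path with new inner vertices, of length $2$ if these ends are on the same side and of length $3$ otherwise. This gives an even cycle for each variable. The sets $C_c$ are the vertex sets of the cycles and of the copies of $K_{3,3}$. All these subgraphs are induced, because a cycle has at most two vertices in each copy.

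The cycle of a variable has two perfect matchings. One contains all its positive occurrences and no negative one; we read it as {\em false}. The other contains all its negative occurrences and no positive one; we read it as {\em true}. Only the edges of literals belong to two subgraphs. So a clause has a matching disjoint from those of the cycles iff one of its literals is true.
\end{proof}

\begin{proposition}
If $Q$ has a triangle pattern $A_1,A_2,A_3$, then $\Max(Q)$ is NP-hard.
\end{proposition}

\begin{proof}
The three sets touch pairwise. Given an instance of \textsc{Disjoint Matchings}, place on them $y_1\in S_1$, $y_2\in S_2$ and $c\in\{1,\dots,n\}$. Require that $y_1y_2$ is an edge, that $y_1\in C_c$, and that $y_2\in C_c$. Two points conflict iff they differ in exactly one coordinate. So a conflict-free set is a family of edge-disjoint matchings, one in each $H[C_c]$. It has $\sum_c n_c$ points iff all the matchings are perfect.
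\end{proof}

\begin{proposition}
If $Q$ has a product pattern $D_1,Y_1,D_2,Y_2$, then $\Max(Q)$ is NP-hard.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:color}, we may assume that $Q$ has no coloring pattern. Each of $Y_1,Y_2$ touches each of $D_1,D_2$, and $Y_1$ touches $Y_2$. Given an instance of \textsc{Disjoint Matchings}, place $y_i\in S_i$ on $Y_i$ and $c_i\in\{1,\dots,n\}$ on $D_i$, for $i=1,2$. Require that $y_1y_2$ is an edge, and that each of $y_1,y_2$ lies in each of $C_{c_1},C_{c_2}$. We call $(c_1,y_1,y_2,c_2)$ the {\em core} of a point.

We use the heaviness of $D_i$ to multiply the weight by $c_i$. If $D_i$ contains the summed variable, then a value of that variable determines $c_i$, and we include the factor $c_i$ in its intended weight. Otherwise $D_i$ has a connected open subset $O_i$, on which we place a further coordinate $j_i$ with the condition $1\le j_i\le c_i$. In all cases, the points with a given core have total weight $c_1c_2$, and they do not conflict with each other.

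We claim that points with different cores conflict iff the cores agree on one of the pairs
\begin{equation}
\label{eq:pairs}
(c_1,y_1),\qquad (y_1,y_2),\qquad (y_2,c_2).
\end{equation}
Let $B$ be the union of the sets of the core coordinates on which the points differ. The two tuples differ on $B$ together with some of the sets $O_i$. If the cores agree on none of the three pairs, then $B$ is $Y_1\cup D_2$, or $D_1\cup Y_2$, or their union $Y_1\cup Y_2$. So $B$ is open, and it stays open when sets $O_i$ are added.

If the cores agree on one of the pairs, then $B$ is one of $D_1\cup D_2$, $D_1$, $Y_1$, $D_2$, $Y_2$. It is not open, and we check that adding sets $O_i$ does not make it open. The set $D_1\cup D_2$ already contains them. If $B$ is $D_1$ or $Y_1$, only $O_2$ can add anything. Were $B\cup O_2$ open, $(Y_2,B,O_2)$ would be a coloring pattern. The remaining two cases are symmetric, and the claim follows.

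The maximum is therefore the largest value of $\sum c_1c_2$ over the sets of cores no two of which agree on a pair in~\eqref{eq:pairs}. In such a set, each number $c$ occurs at most $n_c$ times as $c_1$ and at most $n_c$ times as $c_2$. Hence
\[
\sum c_1c_2\ \le\ \frac12\sum (c_1^2+c_2^2)\ \le\ \sum_{c=1}^n n_c\,c^2 .
\]
Equality holds throughout iff $c_1=c_2$ in every core and each $c$ occurs in $n_c$ cores. This says exactly that the cores describe pairwise edge-disjoint perfect matchings of the graphs $H[C_c]$.
\end{proof}

This completes the proof of Theorem~\ref{th:max}.

\section{Related Work}
\label{sec:related}

Repairs and consistent answers were introduced in~\cite{ABC99}. Range semantics is due to Arenas et al.~\cite{ABC03}, who analyzed aggregates over a single relation. For joins, Fuxman, Fazli and Miller~\cite{FFM05} computed ranges by query rewriting for a restricted class of queries, which was enlarged for counting in~\cite{AW23}. Dixit and Kolaitis~\cite{DK} compute ranges with SAT solvers.

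The closest results are those of Amezian El Khalfioui and Wijsen. For nonnegative SUM without self-joins and under primary keys, they show that the lower end is expressible in first-order aggregate logic iff the attack graph is acyclic~\cite{AW24}, and the upper end iff the query is $\kappa$-acyclic~\cite{AW26}. Their results also cover other monotone and associative aggregates. The first of these papers builds on frugal repairs. The kernels of the second are related to our removal of redundant FDs before attacks are computed. In~\cite{AW24} a special symbol is returned when some repair has no answer. Testing for this symbol is $\Cert$, so Corollary~\ref{cor:main} also holds under that convention.

From Koutris and Suciu~\cite{KS} we take frugal repairs, or-sets, consistent relations, and the plan of solving the strongly connected case first. Reductions that label the variables of a query appear in~\cite{KS,KW}. Attack graphs are due to Wijsen~\cite{Wijsen10} and to Koutris and Wijsen~\cite{KW}, and the first claim of Lemma~\ref{lem:sink} is a form of~\cite[Lemma 3]{KW}. We use their dichotomy as a subroutine and do not reprove it. Arguments that improve a repair one fact at a time appear in~\cite{KW} and in the work of Figueira et al.~\cite{FPSS}. The property in Lemma~\ref{lem:clash} is the one that defines extremal instances of the Lov\'asz Local Lemma~\cite{GJL}.

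Livshits and Kimelfeld~\cite{LK}, and Livshits, Kimelfeld and Roy~\cite{LKR}, classified the computation of a largest repair of one relation. Their algorithm uses bipartite matching, which is the case $m=2$ of Proposition~\ref{prop:flow}. Our coloring and triangle patterns correspond to their hard FD sets $\{AB\to C,\ C\to B\}$ and $\{AB\to C,\ AC\to B,\ BC\to A\}$. They also prove hardness of approximation, which we do not consider. Minimum-cost flow has been used for repairs under soft FDs~\cite{CGKLT}. The passage from a forbidden triple to a linear order and then to a flow parallels the treatment of triads for resilience~\cite{FGIM}.

\section{Conclusion}
\label{sec:conclusion}

We have classified both ends of the range for counts and nonnegative sums over conjunctive queries without self-joins, with arbitrary projections: the lower end under primary keys, and the upper end under all functional dependencies. Our arguments rely on the value being monotone in the set of answers. They therefore do not cover averages or sums of numbers of both signs, which are natural next cases. Nor do they cover self-joins, or the lower end under general FDs.

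\appendix

\section{Simplifying the Structure}
\label{sec:simplify}

Let $Q$ be a query without self-joins whose atoms may contain constants and repeated variables. Let $Q^\circ$ be obtained by replacing each atom with an atom that lists its distinct variables. Each FD between two sets of positions becomes the FD between the sets of variables in these positions. The conditions of Section~\ref{sec:dichotomy} for $Q$ are, by definition, those for $Q^\circ$.

\begin{proposition}
The problems $\Max(Q)$ and $\Max(Q^\circ)$ reduce to each other in polynomial time. Under primary keys, so do $\Min(Q)$ and $\Min(Q^\circ)$.
\end{proposition}

\begin{proof}
Call a fact {\em matching} if it is an image of the unique atom of $Q$ with its relation name. The matching facts correspond bijectively to the facts for $Q^\circ$, and the correspondence preserves embeddings and violations of FDs. So an instance for $Q^\circ$ is the same as an instance for $Q$ in which all facts match. It remains to reduce a general instance for $Q$ to one of this kind.

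Embeddings use only matching facts, and the value is monotone in the set of facts. The maximum over repairs is thus the maximum over all consistent subsets, and it does not change when the facts that do not match are deleted. For the minimum, it is optimal to choose a fact that does not match in every key-group that has one. So these key-groups can be deleted entirely.
\end{proof}

\end{document}
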